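# The Strongly Convex Rate at Arbitrary Non-Isolated Local Minima: Stochastic Gradient Descent with Weight Decay and Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates of stochastic gradient methods deteriorate as the loss becomes flatter around its minima. We show that for subanalytic losses, which include all real analytic ones, this slowdown can be removed asymptotically. One fixed method with batch size one, built from weight decay, extrapolation and averaging, has an error of order $1/N$ after $N$ samples near every local minimum of a $C^2$ subanalytic loss. Its rescaled error obeys the Polyak–Ruppert limit law, with a pseudoinverse in place of the inverse Hessian. No convexity, growth or rank condition is needed, and the set of minima may be singular and non-compact. For nonsmooth weakly convex subanalytic losses the rate is $N^{-1+o(1)}$. In contrast, no method improves on the exponent $1/2$ for all smooth convex losses.

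## 1 Introduction

Stochastic gradient descent (SGD) minimizes a loss $f:\mathbb R^d\to\mathbb R$ from unbiased estimates $G(x,\omega)$ of its gradient. Near a minimum $x^*$ with a positive definite Hessian $H$, the average $\bar x_N$ of $N$ iterates satisfies
$$N\big(f(\bar x_N)-f^*\big)\Rightarrow \tfrac12 Z^{\top}H^{-1}Z,\qquad Z\sim\mathcal N(0,\Sigma),\tag{1}$$
where $\Sigma$ is the covariance of the noise at $x^*$ [20]. Dereich and Kassing [7] extended (1) to manifolds of minima whose Hessian is nondegenerate in the normal directions; see also [13, 15]. For $C^2$ losses, that geometry is locally equivalent to the Polyak–Łojasiewicz (PL) inequality [21].

Overparameterized models often violate this assumption. Ko and Li [17] therefore studied SGD under local conditions that do not require a manifold of minima: a restricted secant inequality (LRSI), weak quasar-convexity (WQC), and a non-negative support condition (NNS) containing both. Their rate is close to $1/N$ under LRSI. In a flat basin, where only WQC holds, it is slower than $N^{-1/2}$.

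The same slowdown appears under the Łojasiewicz inequality $\|\nabla f\|\ge c(f-f^*)^\theta$, which every analytic loss satisfies locally for some $\theta\in[\frac12,1)$. The known rates are $N^{-1/(4\theta-1)}$ for SGD [12, 14] and $N^{-1/(2\theta)}$ with variance reduction [12]. The latter is minimax optimal for the class defined by the inequality [18].

This leaves open which condition on the landscape is needed to minimize a *given* loss at the rate $1/N$. We prove that for analytic losses none is needed.

| Condition | Method | Order of $f-f^*$ |
|---|---|---|
| Nondegenerate manifold [7] | averaged SGD | $N^{-1}$, with limit law |
| LRSI [17] | SGD | $N^{-\beta}$ |
| WQC [17] | SGD | $N^{-(1-\beta)}$ |
| Łojasiewicz exponent $\theta$ [12, 14] | SGD | $N^{-1/(4\theta-1)}$ |
| The same, with smooth samples [12] | variance reduction | $N^{-1/(2\theta)}$ |
| Subanalytic, weakly convex (this work) | Section 3.2 | $N^{-1+o(1)}$ |
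| Subanalytic, $C^2$ (this work) | Section 3.2 | $N^{-1}$, with limit law |

*Table 1. Errors after $N$ samples. In [17] the learning rate is $a/n^\beta$ with $\frac12<\beta<1$.*

The contributions are the following.

- We show that weight decay $\lambda$ towards a generic point produces an error bound and a PL inequality with constants of order $\lambda$, as it would for a convex loss (Proposition 3.1).
- We prove that SGD with slowly vanishing weight decay is stochastically stable at every local minimum. A fixed linear combination of its iterates converges to a minimizer at the rate $n^{-1/2+o(1)}$, however flat the loss is (Theorem 3.1).
- We show that a restart from this point recovers (1) (Theorem 3.2). Smoothness and convexity cannot replace subanalyticity (Theorem 3.3).

Several ingredients come from earlier work. SGD with decaying regularization was analyzed for convex losses in [16]. Bach [1] studied Richardson extrapolation in a regularization parameter, for expansions with known exponents. Extrapolating a Puiseux series to a singular solution is the power series endgame of Morgan, Sommese and Wampler [19]. Generic nondegeneracy for a fixed perturbation problem is known from [10]; the point of Proposition 3.1 is its uniformity as $\lambda\to0$. We take the Moreau envelope as a Lyapunov function from [3]. With exact gradients, Davis, Drusvyatskiy and Jiang [4] removed the slowdown under fourth-order growth by a different mechanism, namely long steps.

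## 2 Preliminaries

### 2.1 Notation

We write $B_r(x)$ for the open Euclidean ball and $H^+$ for the pseudoinverse of $H$. The positive constants $C$ and $c$ may change from line to line. The relation $b_n\le n^{-\alpha+o(1)}$ means that $n^{\alpha'}b_n\to0$ for every $\alpha'<\alpha$. Convergence in distribution is denoted by $\Rightarrow$. *Definable* means globally subanalytic; the properties we use are listed in Lemma A.1.

### 2.2 Assumptions

**Assumption 2.1.** For every ball there is a $\kappa>0$ such that $f+\frac\kappa2\|\cdot\|^2$ is convex on it.

This local weak convexity holds when $\nabla f$ is locally Lipschitz, as assumed in [17]. It also holds for a convex function composed with a $C^2$ map. Such an $f$ is locally Lipschitz. Its subdifferential $\partial f$ has a closed graph, and inside the ball
$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac\kappa2\|y-x\|^2,\qquad v\in\partial f(x).\tag{2}$$
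In particular $\langle v-v',x-x'\rangle\ge-\kappa\|x-x'\|^2$ for $v'\in\partial f(x')$. A point $x$ is *critical* if $0\in\partial f(x)$.

**Assumption 2.2.** The graph of $f$ is a subanalytic subset of $\mathbb R^{d+1}$.

Real analytic and semialgebraic functions satisfy this assumption. So does the population risk of a network with analytic activations, an analytic loss and compactly supported data [6]. The restriction of $f$ to any ball is then definable.

**Assumption 2.3.** The samples $\omega_n$ are i.i.d. and $G$ is measurable. For every $x$ we have $\mathbb E\,G(x,\omega)\in\partial f(x)$, and $\mathbb E\|G(x,\omega)\|^2$ is bounded on compact sets.

We denote by $\xi_n$ the difference between $G(x_n,\omega_n)$ and its conditional mean.

## 3 Stochastic Gradient Descent without Local Convexity Conditions

### 3.1 A Local Condition Created by Weight Decay

The conditions of [17] can fail for simple polynomials.

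**Example 3.1.** Let $f(s,t,u)=(t-s^2)^2+s^6$, whose minima form the $u$-axis. Let $x_p$ be the projection of $x$ onto this axis. On the surface $t=\frac32s^2$,
$$\langle\nabla f(x),x-x_p\rangle=-\tfrac12s^4+6s^6.$$
This is negative for small $s\ne0$, so NNS, WQC and LRSI all fail. On the surface $t=s^2$ we have $\|\nabla f\|=6f^{5/6}$, so the PL inequality fails too.

Weight decay restores a usable structure. Given $z\in\mathbb R^d$, put
$$F_\lambda(x)=f(x)+\tfrac\lambda2\|x-z\|^2 .$$
We state the result for compactly supported losses, which suffices after a cutoff. The proof is in the Appendix.

**Proposition 3.1.** *Let $f$ have compact support and satisfy Assumptions 2.1 and 2.2. For almost every $z$ there are $\lambda_*,\rho,M>0$ and $C^1$ maps $X_1,\dots,X_J:(0,\lambda_*)\times B_\rho(z)\to\mathbb R^d$ with the following properties. Write $\gamma_j(\lambda)=X_j(\lambda,z)$ and $\psi_j(\lambda)=F_\lambda(\gamma_j(\lambda))$.*

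*(i) If $\lambda<\lambda_*$ and $\|u\|<\rho\lambda$, the solutions of $u\in\partial F_\lambda(x)$ are the $J$ distinct points $x=X_j(\lambda,z+u/\lambda)$.*

*(ii) The $j$-th solution satisfies*
$$\|x-\gamma_j(\lambda)\|\le \frac M\lambda\|u\|,\qquad |F_\lambda(x)-\psi_j(\lambda)|\le\frac M\lambda\|u\|^2 .$$

*(iii) Each $\gamma_j$ is a convergent power series in $\lambda^{1/q}$ for some integer $q\ge1$. Each $\psi_j$ is Lipschitz, and each difference $\psi_i-\psi_j$ has constant sign on $(0,\lambda_*)$.*

**Remark 3.1.** The powers of $\lambda$ in (ii) do not depend on $f$. Flatness shows up instead in the bias $\gamma_j(\lambda)-\gamma_j(0)$, which is of order $\lambda^{1/3}$ at the minimum of $x^4$. By (iii), the bias is a series in rational powers of $\lambda$, and such powers can be cancelled by linear combinations.

### 3.2 Main Results

Fix an integer $m\ge1$ and an initial point $x_1=z$. For $k\ge1$ let
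$$\lambda_k=k^{-1/9},\qquad m_k=\big\lceil\exp\big((\log k)^{5/4}\big)\big\rceil,\qquad a_k=\frac1{m\,m_k}.$$
Epoch $k$ consists of $3k$ consecutive *blocks* of $1/a_k$ steps each. For $n$ in epoch $k$,
$$x_{n+1}=x_n-a_k\big(G(x_n,\omega_n)+\lambda_k(x_n-z)\big).\tag{3}$$
These learning rates satisfy the Robbins–Monro conditions. Let $\mathcal M_k$ be the middle third of epoch $k$, and let $y_k$ be the mean of $x_n$ over $n\in\mathcal M_k$.

After $n$ steps, let $l$ be the largest integer such that epoch $2^l$ is complete. If $l\ge1$, put $\nu=\lfloor l^{1/3}\rfloor$ and define
$$\hat x_n=\sum_{i=0}^{\nu^2}b_{l,i}\,y_{2^{l-i}},\qquad\text{where}\quad \sum_{i=0}^{\nu^2}b_{l,i}t^i=\prod_{i,i'=1}^{\nu}\frac{2^{i/i'}-t}{2^{i/i'}-1}.\tag{4}$$
Before that, put $\hat x_n=z$. Neither the schedule nor the weights depend on $f$, on $d$ or on the noise.

**Theorem 3.1 (Stochastic Stability and Almost Sure Rate).** *Let Assumptions 2.1 to 2.3 hold.*

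*(i) Let $p$ be a local minimum, let $f^*=f(p)$, and let $r>0$ be small enough. Every critical point in $\overline{B_r(p)}$ is a local minimum with value $f^*$. There are $r_0,C_0>0$ such that, for all $z\in B_{r_0}(p)$ and all $m$, the event*
$$\mathcal S=\{\|x_n-p\|\le r\text{ for all }n\}$$
*has probability at least $1-C_0/m$.*

*(ii) Let $z$ lie outside a Lebesgue null set that depends only on $f$. Almost surely on the event that $\{x_n\}$ is bounded, $x_n$ converges to a critical point $x^*$ and*
$$\|\hat x_n-x^*\|\le n^{-1/2+o(1)}.\tag{5}$$

**Remark 3.2.** The bound (5) concerns the distance to a minimizer. For a loss that grows like the $q$-th power of this distance, as in the flat basins of [17, Example 3.1], it gives $f(\hat x_n)-f^*\le n^{-q/2+o(1)}$.

To obtain the sharp rate for the loss in general, we restart once. Given a budget of $N$ samples, run (3) for $n_0=\lfloor N/\log N\rfloor$ steps. Then run plain SGD with fresh samples $\omega_i'$:
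$$x_0'=\hat x_{n_0},\qquad x'_{i+1}=x'_i-\frac TN\,G(x_i',\omega_i'),\qquad 0\le i<N-n_0.\tag{6}$$
The output $\bar x_N$ is the mean of $x_i'$ over $n_0\le i<N-n_0$. The event $\mathcal S$ and the limit $x^*$ still refer to the infinite run of (3). We write $\mathbb P'$ for probability conditional on that run.

**Theorem 3.2 (Concentration Inequality and Limit Law).** *In the setting of Theorem 3.1(i), the following statements hold for almost every $z\in B_{r_0}(p)$, almost surely on $\mathcal S$.*

*(i) If $T=1$, then uniformly in $\epsilon\in(0,1]$,*
$$\mathbb P'\{f(\bar x_N)-f^*>\epsilon\}\le\frac{N^{-1+o(1)}}{\epsilon}.$$

*(ii) Suppose that $f$ is $C^2$ and $x\mapsto G(x,\cdot)$ is continuous in $L^2$. Let $H=\nabla^2f(x^*)$ and let $\Sigma$ be the covariance of $G(x^*,\cdot)$. If $T=\log^3N$, then under $\mathbb P'$,*
$$N\big(f(\bar x_N)-f^*\big)\Rightarrow\tfrac12Z^\top H^+Z,\qquad Z\sim\mathcal N(0,\Sigma).\tag{7}$$

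*In case (ii) it follows that, for every $t>0$,*
$$\limsup_{N\to\infty}\mathbb P\Big\{f(\bar x_N)-f^*\ge\frac tN\Big\}\le\frac{\mathbb E[\operatorname{tr}(H^+\Sigma)\mathbb I_{\mathcal S}]}{2t}+\frac{C_0}m,\tag{8}$$
*and the expectation is finite.*

**Remark 3.3.** When $H$ is invertible, (7) is exactly (1), so the generality costs nothing in the limit. The rate cannot be improved in general. For $G(x,\omega)=x-\omega$ with Gaussian $\omega$, the task is to estimate a Gaussian mean, and (7) can then be beaten only on a null set of means [22, Chapter 8].

The last result shows that Assumption 2.2 cannot be dropped. A *method* is any sequence of rules, possibly randomized, of which the $N$-th makes $N$ adaptive queries to $G$ and returns a point $\tilde x_N$.

**Theorem 3.3 (Smoothness and Convexity Are Not Enough).** *Let $d=1$ and $G(x,\omega)=f'(x)+\omega$ with $\omega\sim\mathcal N(0,1)$. For every method there is a convex $C^\infty$ loss with a unique minimizer such that, for infinitely many $N$,*
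$$\mathbb P\Big\{f(\tilde x_N)-f^*\ge\frac1{\sqrt N\log N}\Big\}\ge\frac14 .$$

**Remark 3.4.** Convex functions satisfy WQC. Hence the limiting exponent $1/2$ obtained under WQC in [17] is optimal, even when the constants may depend arbitrarily on $f$. The minimax bounds of [18] are of a different kind, since the hard function may change with $N$. They do not contradict Theorem 3.2, which is asymptotic for each fixed $f$ and is not uniform in $f$.

## 4 Convergence Analysis

### 4.1 Stopped Processes and the Lyapunov Function

Fix a closed ball $B$ containing $z$, and let $\tau=\inf\{n:x_n\notin B\}$. Choose a compactly supported semialgebraic $C^2$ function $\chi\ge0$ that equals one on a neighborhood of $B$. Then $\chi f$ is definable and Lipschitz. It is also weakly convex, by (2) and the identity
$$\begin{aligned}(\chi f)(y)-(\chi f)(x)={}&\chi(x)\big(f(y)-f(x)\big)+f(x)\big(\chi(y)-\chi(x)\big)\\&+\big(\chi(y)-\chi(x)\big)\big(f(y)-f(x)\big).\end{aligned}$$
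We only use the steps $n<\tau$, so we may replace $f$ by $\chi f$. Then (2) holds on all of $\mathbb R^d$ with some $\kappa\ge1$.

For $0<\lambda\le1$, our Lyapunov function is the Moreau envelope
$$V_\lambda(x)=\min_y\big\{F_\lambda(y)+\kappa\|y-x\|^2\big\}.$$
The problem is strongly convex. Its solution $P=P_\lambda(x)$ is $2$-Lipschitz in $x$, and it is Lipschitz in $\lambda$ for bounded $x$. The function $V_\lambda$ is nondecreasing in $\lambda$, and
$$\nabla V_\lambda(x)=2\kappa(x-P)\in\partial F_\lambda(P).$$
As in [3], we have
$$\begin{gathered}V_\lambda(y)\le V_\lambda(x)+\langle\nabla V_\lambda(x),y-x\rangle+\kappa\|y-x\|^2,\\ \langle v,\nabla V_\lambda(x)\rangle\ge\tfrac12\|\nabla V_\lambda(x)\|^2\qquad\text{for }v\in\partial F_\lambda(x).\end{gathered}\tag{9}$$
The first inequality follows by using $P$ as a competitor at $y$. The second is $\langle v-\nabla V_\lambda(x),x-P\rangle\ge-\kappa\|x-P\|^2$ multiplied by $2\kappa$.

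For $n$ in epoch $k$ and for a block $I$ of that epoch, put
$$u_n=\nabla V_{\lambda_k}(x_n),\qquad \Delta_I=a_k\sum_{n\in I,\ n<\tau}\|u_n\|^2,$$
$$D_n=V_{\lambda_k}(x_{n+1})-V_{\lambda_k}(x_n)+\tfrac{a_k}4\|u_n\|^2 .$$
The *test weights* of epoch $k$ are the indicators of its $3k$ blocks and the sequence
$$\phi_n=\exp\big(-\lambda_k^2a_k\operatorname{dist}(n,\mathcal M_k)\big).\tag{10}$$

Fix $\eta\in[1/m,1]$ and let $\delta_k=\eta k^4/m_k$. This sequence decays faster than every power of $k$, and $a_k\le\sqrt{\delta_k}\le C\sqrt\eta$. Let $\mathcal G_k$ be the event that the following hold, with all sums restricted to epoch $k$:

- $\sum_{n<\tau}\phi_nD_n\le\delta_k$ for every test weight $\phi$;
- every partial sum of $\sum_{n<\tau}a_k\xi_n$ has norm at most $\sqrt{\delta_k}$.

### 4.2 Outline of the Proof

The events $\mathcal G_k$ fail with summable probabilities, and on them the argument is deterministic. Stability follows because $V_\lambda/\lambda$ controls the distance to $z$ and increases only by a summable amount.

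For the rate, we first show that each passage from one branch $\gamma_j$ to another lowers the critical value. The iterates therefore follow a single branch eventually. We do not need this branch to consist of minima of $F_\lambda$. A weighted energy estimate then shows that $y_k$ tracks $\gamma_j(\lambda_k)$ at the noise level $m_k^{-1/2}$, up to a power of $k$.

Finally, the weights (4) cancel the first $\nu$ terms of the bias. Every power of $k$ is $n^{o(1)}$, so poor conditioning does not affect the exponent. After the restart the iterates are so close to $x^*$ that only the quadratic part of $f$ matters.

### 4.3 Some Useful Lemmas

We first recall two known results.

**Lemma 4.1 (Dubins and Savage [11]).** *Let $Y_i$ be real martingale differences with conditional variances $v_i$. For $\alpha,\beta>0$,*
$$\mathbb P\Big\{\sum_{i\le n}Y_i\ge\alpha+\beta\sum_{i\le n}v_i\text{ for some }n\Big\}\le\frac1{1+\alpha\beta}.$$

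**Lemma 4.2 ([2, Theorem 3.1]).** *Under Assumptions 2.1 and 2.2, let $p$ be a critical point. There are $C>0$ and $\theta\in(\frac12,1)$ such that $|f(x)-f(p)|^\theta\le C\|v\|$ for all $x$ near $p$ and all $v\in\partial f(x)$.*

In the next lemma, the constants do not depend on $k$, $m$, $\eta$ or $z\in B$.

**Lemma 4.3.** *We have $\mathbb P(\mathcal G_k^c)\le C/(\eta mk^2)$. On $\mathcal G_k$, each block $I=\{s,\dots,t-1\}$ of epoch $k$ with $s<\tau$ satisfies*
$$V_{\lambda_k}(x_{t\wedge\tau})\le V_{\lambda_k}(x_s)-\tfrac14\Delta_I+\delta_k,\tag{11}$$
$$\|x_{n'}-x_n\|\le Ca_k|n'-n|+2\sqrt{\delta_k}\qquad(s\le n,n'\le t\wedge\tau).\tag{12}$$
*If $t\le\tau$, then along the polygonal line through $x_s,\dots,x_t$,*
$$\|\nabla V_{\lambda_k}\|\le C\big(\Delta_I^{1/3}+\sqrt{\delta_k}\big).\tag{13}$$

*Proof.* By (9), for $n<\tau$,
$$D_n\le-a_k\langle u_n,\xi_n\rangle-\tfrac{a_k}4\|u_n\|^2+\kappa\|x_{n+1}-x_n\|^2 .$$
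Let $\sigma^2>0$ bound the variance of the noise on $B$, and let $\phi$ be a test weight. Since $0\le\phi_n\le1$, the martingale difference $-a_k\phi_n\langle u_n,\xi_n\rangle\mathbb I_{n<\tau}$ has conditional variance at most $\sigma^2a_k^2\phi_n\|u_n\|^2\mathbb I_{n<\tau}$.

Apply Lemma 4.1 with $\alpha=\delta_k/2$ and $\beta=1/(4\sigma^2a_k)$. The weighted sum of the first two terms exceeds $\delta_k/2$ with probability at most $8\sigma^2a_k/\delta_k$. The sum of the third terms has mean at most $Cka_k$, so it exceeds $\delta_k/2$ with probability at most $Cka_k/\delta_k$. By Doob's inequality, the same bound applies to the condition on the partial sums. A union bound gives
$$\mathbb P(\mathcal G_k^c)\le Ck^2a_k/\delta_k=C/(\eta mk^2).$$

Inequality (11) follows by taking the indicator of $I$ as the test weight. Inequality (12) holds because the drift in (3) is bounded on $B$.

For (13), take $x\in[x_n,x_{n+1}]$ with $n\in I$, and let $0<h\le1$. At least $h/a_k$ indices $n'\in I$ satisfy $a_k|n'-n|\le h$. One of them has $\|u_{n'}\|^2\le\Delta_I/h$. Since $\nabla V_{\lambda_k}$ is Lipschitz, (12) gives
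$$\|\nabla V_{\lambda_k}(x)\|\le\sqrt{\Delta_I/h}+C\big(h+\sqrt{\delta_k}\big).$$
As $\Delta_I\le C$, the choice $h=\min\{1,\Delta_I^{1/3}\}$ proves (13). If $\Delta_I=0$, let $h\to0$. ∎

In the next two lemmas, $\eta=1$ and $z$ is as in Proposition 3.1. We fix an outcome for which $\tau=\infty$ and $\mathcal G_k$ holds for all large $k$. By Lemma 4.3 and the Borel–Cantelli lemma, this covers almost all of $\{\tau=\infty\}$.

**Lemma 4.4.** *There is an index $j$ such that, for all large $k$ and all $n$ in epoch $k$,*
$$\|x_n-\gamma_j(\lambda_k)\|\le\frac C{\lambda_k}\|u_n\|,\qquad|V_{\lambda_k}(x_n)-\psi_j(\lambda_k)|\le\frac C{\lambda_k}\|u_n\|^2.\tag{14}$$
*Moreover $x_n\to x^*=\gamma_j(0)$, and $x^*$ is critical.*

*Proof.* Let
$$U=\{(\lambda,x):0<\lambda<\min(\lambda_*,1),\ \|\nabla V_\lambda(x)\|<\rho\lambda\}.$$
For $(\lambda,x)\in U$ and $u=\nabla V_\lambda(x)$, Proposition 3.1(i) gives exactly one $j$ with $P_\lambda(x)=X_j(\lambda,z+u/\lambda)$. Call it the *label* of $(\lambda,x)$. Each label defines a relatively closed subset of $U$, so the label is constant along paths in $U$. We also have
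$$x=P+\frac u{2\kappa},\qquad V_\lambda(x)=F_\lambda(P)+\frac{\|u\|^2}{4\kappa}.$$
By Proposition 3.1(ii), the bounds (14) therefore hold at each point of $U$ with its own label.

Join the points $(\lambda_k,x_n)$ into a continuous path. Within an epoch, use segments at the level $\lambda_k$. Between epochs, lower $\lambda$ to $\lambda_{k+1}$ with $x$ fixed. Since $\lambda_k-\lambda_{k+1}\le\lambda_k^{10}$, this last move changes $\nabla V_\lambda$ and each $\psi_j$ by at most $C\lambda_k^{10}$.

Summing (11) over epoch $k$ gives $\sum_I\Delta_I\le C$. Hence some block has $\Delta_I\le C/k=C\lambda_k^9$. Let $s_k$ be its first index. By (13), $\|u_{s_k}\|\le C\lambda_k^3$. For large $k$, the point $(\lambda_k,x_{s_k})$ thus lies in $U$ with some label $j_k$, and
$$|V_{\lambda_k}(x_{s_k})-\psi_{j_k}(\lambda_k)|\le C\lambda_k^5 .$$
Now sum (11) over the blocks from $s_k$ up to $s_{k+1}$, using $V_{\lambda_{k+1}}\le V_{\lambda_k}$. This gives
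$$\tfrac14\sum_I\Delta_I\le\psi_{j_k}(\lambda_k)-\psi_{j_{k+1}}(\lambda_k)+C\lambda_k^5.\tag{15}$$

Suppose that $j_{k+1}\ne j_k$. Then the path leaves $U$ between $s_k$ and $s_{k+1}$. By (13), one of the blocks in (15) has $\Delta_I\ge c\lambda_k^3$. For large $k$ this forces $\psi_{j_{k+1}}<\psi_{j_k}$. The finitely many functions $\psi_j$ have a fixed order, so $j_k$ is eventually equal to some $j$.

From then on (15) gives $\Delta_I\le C\lambda_k^5$, and (13) gives $\|\nabla V_\lambda\|\le C\lambda_k^{5/3}$ along the path. The path thus stays in $U$ with label $j$, which proves (14). It also follows that $\|x_n-\gamma_j(\lambda_k)\|\le C\lambda_k^{2/3}\to0$. Finally, letting $\lambda\to0$ in $\lambda(z-\gamma_j(\lambda))\in\partial f(\gamma_j(\lambda))$ shows that $x^*$ is critical. ∎

**Lemma 4.5.** *For all large $k$, $\ \|y_k-\gamma_j(\lambda_k)\|\le Ck^2m_k^{-1/2}$.*

*Proof.* Let epoch $k$ be $\{s,\dots,t-1\}$, and put $E_n=V_{\lambda_k}(x_n)-\psi_j(\lambda_k)$ for $s\le n\le t$. These numbers are bounded. The weight (10) satisfies
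$$\phi_s=\phi_{t-1}=e^{-k^{7/9}},\qquad|\phi_n-\phi_{n-1}|\le2\lambda_k^2a_k\phi_n .$$
Summation by parts in $\sum\phi_nD_n\le\delta_k$, followed by (14), gives
$$\begin{aligned}\frac{a_k}4\sum_n\phi_n\|u_n\|^2&\le\delta_k+\phi_sE_s-\phi_{t-1}E_t+\sum_{s<n<t}(\phi_n-\phi_{n-1})E_n\\&\le\delta_k+Ce^{-k^{7/9}}+C\lambda_ka_k\sum_n\phi_n\|u_n\|^2 .\end{aligned}$$
For large $k$, the last term is absorbed by the left side and $e^{-k^{7/9}}\le\delta_k$. The set $\mathcal M_k$ has $k/a_k$ elements, and $\phi_n=1$ on it. So the mean of $\|u_n\|^2$ over $\mathcal M_k$ is at most $C\delta_k/k$. By (14) and the Cauchy–Schwarz inequality,
$$\|y_k-\gamma_j(\lambda_k)\|\le C\lambda_k^{-1}\sqrt{\delta_k/k}\le Ck^2m_k^{-1/2}.\qquad∎$$

### 4.4 Proofs of Main Results

*Proof of Theorem 3.1(i).* Assume $f^*=0$. Take $r$ so small that $f\ge0$ and Lemma 4.2 hold on $B_{5r}(p)$. The claim about critical points follows. Use Section 4.1 with $B=\overline{B_r(p)}$, with $\chi=1$ on $B_{5r}(p)$, and with $r_0\le r/2$. We will choose $\eta$ and $r_0$, independently of $m$, so that $\tau=\infty$ on $\bigcap_k\mathcal G_k$. Lemma 4.3 then proves the claim for $m\ge1/\eta$. For smaller $m$ the claim is trivial if $C_0\ge1/\eta$.

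Apply (2) to the subgradients $0\in\partial f(p)$ and $2\kappa(x-P)+\lambda(z-P)\in\partial f(P)$. This gives $\|P-p\|\le2\|x-p\|+\|z-p\|$. For $\|x-p\|\le2r$ we therefore have $P\in B_{5r}(p)$, and
$$V_\lambda(x)\ge\tfrac\lambda2\|P-z\|^2+\kappa\|P-x\|^2\ge\tfrac\lambda4\|x-z\|^2.\tag{16}$$

Let $W_k$ be the value of $V_{\lambda_k}/\lambda_k$ at the first iterate of epoch $k$, so that $W_1\le f(z)$. Put $\varepsilon_k=3k\delta_k/\lambda_k$, and note that $\sum_k\varepsilon_k\le C\eta$. Suppose that epoch $k+1$ begins before $\tau$, at the point $x$. Let $I$ be the last block of epoch $k$. By (11),
$$V_{\lambda_k}(x)/\lambda_k\le W_k+\varepsilon_k-\Delta_I/(4\lambda_k).$$
Use $P=P_{\lambda_k}(x)$ as a competitor in $V_{\lambda_{k+1}}(x)$. Since $\lambda_{k+1}^{-1}-\lambda_k^{-1}\le1/(k\lambda_k)$,
$$W_{k+1}\le\frac{V_{\lambda_k}(x)}{\lambda_k}+\frac{A}{k\lambda_k},\qquad A=f(P)+\kappa\|P-x\|^2 .$$
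Because $0\le A\le V_{\lambda_k}(x)$, we always have
$$W_{k+1}\le2(W_k+\varepsilon_k).\tag{17}$$

For large $k$ there is a better bound. Let $u=\nabla V_{\lambda_k}(x)$. Since $u-\lambda_k(P-z)\in\partial f(P)$, Lemma 4.2 gives $A\le C(\|u\|+\lambda_k)^{1/\theta}$. If $\|u\|\le\lambda_k$, then $A\le C\lambda_k^{1/\theta}$. If $\|u\|>\lambda_k$, then (13) gives $\Delta_I\ge c\lambda_k^3$, whereas $A/k\le C\lambda_k^9$. In both cases,
$$W_{k+1}\le W_k+\varepsilon_k+Ck^{-1}\lambda_k^{1/\theta-1}\qquad(k\ge k_1),\tag{18}$$
where $k_1$ and $C$ do not depend on $z$, $m$ or $\eta$.

The last term in (18) is summable. Enlarge $k_1$ until its sum over $k\ge k_1$ is less than $r^2/32$. Use (17) for $k<k_1$ and (18) afterwards. If $\eta$ and $r_0$ are small enough, we obtain $W_k+\varepsilon_k<r^2/16$ for every epoch that begins before $\tau$.

Suppose that $\tau<\infty$ and that step $\tau-1$ belongs to epoch $k$. By (12), $\|x_\tau-p\|\le2r$ when $\eta$ is small. Also $\|x_\tau-z\|\ge r/2$. Then (16) and (11) give
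$$r^2/16\le V_{\lambda_k}(x_\tau)/\lambda_k\le W_k+\varepsilon_k,$$
which is a contradiction. ∎

*Proof of Theorem 3.1(ii).* The event of boundedness is a countable union of events $\{\tau=\infty\}$, over balls centered at the origin with integer radii. We discard the null set of Proposition 3.1 for each of these balls. Lemma 4.4 then gives the convergence to a critical point.

By Proposition 3.1(iii), there are an integer $Q=9q$ and a constant $A\ge1$ such that, for large $k$,
$$\gamma_j(\lambda_k)=x^*+\sum_{i\ge1}c_ik^{-i/Q},\qquad\|c_i\|\le A^i .$$
The polynomial in (4) equals one at $t=1$. Once $\nu\ge Q$, it vanishes at $t=2^{i/Q}$ for $1\le i\le\nu$. The combination (4) therefore preserves $x^*$ and annihilates the first $\nu$ terms of the series.

Only indices $2^{l-\nu^2}\le k\le2^l$ occur in (4). For these indices and large $l$, we have $Ak^{-1/Q}\le2^{-l/(2Q)}$. Hence
$$\sum_{i>\nu}\|c_i\|k^{-i/Q}\le2\cdot2^{-l(\nu+1)/(2Q)}\le2\cdot2^{-l^{4/3}/(2Q)}.$$
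Next, $(2^\alpha+1)/(2^\alpha-1)\le4\nu$ for $\alpha\ge1/\nu$. So $\sum_i|b_{l,i}|\le(4\nu)^{\nu^2}\le2^l$ for large $l$. With Lemma 4.5, we obtain
$$\|\hat x_n-x^*\|\le C\,2^l\Big(2^{-l^{4/3}/(2Q)}+4^l\,m_{2^{l-\nu^2}}^{-1/2}\Big).$$
The definition of $l$ gives $m_{2^l}\le n\le3m\,4^{l+1}m_{2^{l+1}}$. Since $\nu^2=o(l)$,
$$\log n\sim(l\log2)^{5/4}\sim\log m_{2^{l-\nu^2}} .$$
Thus $2^l=n^{o(1)}$, and the second term in the bracket is $n^{-1/2+o(1)}$. The first decays faster than every power of $n$, because $4/3>5/4$. This proves (5). ∎

*Proof of Theorem 3.2.* Condition on a run of (3) that lies in $\mathcal S$ and satisfies (5). Put $e_i=x_i'-x^*$ and $a=T/N$. Then $\|e_0\|^2\le N^{-1+o(1)}$.

(i) Let $\tau'$ be the exit time of $x_i'$ from a small fixed ball around $x^*$ on which $f\ge f^*$. By (2), for $i<\tau'$,
$$\mathbb E'\big[\|e_{i+1}\|^2\mid x_i'\big]\le\Big(1+\frac\kappa N\Big)\|e_i\|^2-\frac2N\big(f(x_i')-f^*\big)+\frac C{N^2}.$$
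Put $\beta_N=\|e_0\|^2+1/N$. Iterating and summing over $i<N-n_0$ gives
$$\max_i\mathbb E'\|e_{i\wedge\tau'}\|^2\le C\beta_N,\qquad\frac1N\,\mathbb E'\sum_{i<\tau'}\big(f(x_i')-f^*\big)\le C\beta_N .$$
The probability of an exit is therefore at most $C\beta_N$. If there is no exit, apply Jensen's inequality to $f+\frac\kappa2\|\cdot-x^*\|^2$. It gives
$$\mathbb E'\big[(f(\bar x_N)-f^*)\mathbb I_{\text{no exit}}\big]\le C\beta_N,$$
and Markov's inequality proves (i).

(ii) The function $t\mapsto\sup_{\|e\|\le t}\|\nabla^2f(x^*+e)-H\|$ is definable for small $t$ and tends to zero. By Lemma A.1(d), it is at most $Ct^\alpha$ for some $\alpha\in(0,1]$. Hence
$$\begin{gathered}\nabla f(x^*+e)=He+O(\|e\|^{1+\alpha}),\\ f(x^*+e)=f^*+\tfrac12e^\top He+O(\|e\|^{2+\alpha}).\end{gathered}\tag{19}$$
Let $\varrho=N^{-1/2+\alpha/8}$, so that $\varrho^{1+\alpha}=o(N^{-1/2})$ and $\varrho^{2+\alpha}=o(N^{-1})$. Let $\tau'$ now be the first index with $\|e_i\|>\varrho$. Since $x^*$ is a local minimum, $H\succeq0$. So for $i<\tau'$,
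$$\mathbb E'\big[\|e_{i+1}\|^2\mid x_i'\big]\le(1+Ca\varrho^\alpha)\|e_i\|^2+Ca^2 .$$
As $Na\varrho^\alpha\to0$, this gives $\mathbb E'\|e_{i\wedge\tau'}\|^2\le N^{-1+o(1)}=o(\varrho^2)$ uniformly in $i$. With probability tending to one there is no exit, and then
$$e_{i+1}=e_i-aHe_i-a(\xi_i'+R_i),\qquad\max_i\|R_i\|=o(N^{-1/2}).\tag{20}$$
Here $\xi'_i$ is the noise in (6), which we set to zero for $i\ge\tau'$.

Let $\Pi$ be the orthogonal projection onto the range of $H$. On that range, $\mathrm{Id}-aH$ has norm at most $1-ca$. Solve (20) and use the orthogonality of martingale differences. For $i=n_0$ and $i=N-n_0$ we get
$$\Pi e_i=O_{\mathbb P'}\big(e^{-can_0}+\sqrt a+N^{-1/2}\big)=O_{\mathbb P'}(\sqrt a),$$
because $an_0\sim\log^2N$. Now average (20) over $n_0\le i<N-n_0$, denoting averages by bars:
$$H\bar e=\frac{\Pi(e_{n_0}-e_{N-n_0})}{a(N-2n_0)}-\Pi\bar\xi'-\Pi\bar R=-\Pi\bar\xi'+o_{\mathbb P'}(N^{-1/2}).$$

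The vectors $(\xi_i'-G(x^*,\omega_i'))\mathbb I_{i<\tau'}$ are martingale differences. By $L^2$ continuity, their second moments tend to zero uniformly. The central limit theorem for the i.i.d. vectors $G(x^*,\omega_i')$ thus gives $\sqrt N\bar\xi'\Rightarrow Z$. Since $\|\bar e\|\le\varrho$, (19) yields
$$N\big(f(\bar x_N)-f^*\big)=\tfrac N2(H\bar e)^\top H^+(H\bar e)+o_{\mathbb P'}(1)\Rightarrow\tfrac12Z^\top H^+Z .$$

The limit has mean $\frac12\operatorname{tr}(H^+\Sigma)$. The portmanteau theorem, Markov's inequality and Fatou's lemma give (8). The expectation there is finite because, by Lemma 4.4, $x^*$ takes only finitely many values on $\mathcal S$. ∎

*Proof of Theorem 3.3.* Fix an odd nondecreasing $C^\infty$ function $h$ that vanishes exactly on $[-1,1]$ and equals one on $[2,\infty)$. Put
$$N_i=2^{100^i},\qquad b_i=\frac1{4\sqrt{N_i}},\qquad r_i=5^{-i}.$$
Let $t_0=0$ and $t_i=t_{i-1}\pm4r_i$, with signs chosen below, and define
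$$f'(x)=\sum_{i\ge1}b_i\,h\Big(\frac{x-t_i}{r_i}\Big).$$
The series and all its derivatives converge uniformly, so $f$ is convex and $C^\infty$. The intervals $[t_i-r_i,t_i+r_i]$ are nested, and their common point is the unique minimizer. At any given $x$, the nonzero terms have the same sign. Hence $|x-t_i|\ge3r_i$ implies $f(x)-f^*\ge b_ir_i$.

Suppose that the first $i-1$ signs are chosen. Let $\mathbb P_i$ be the law of the method with budget $N_i$ when $f'$ is replaced by the sum of its first $i-1$ terms. The two possible intervals $(t_i-3r_i,t_i+3r_i)$ are disjoint. Choose the sign so that
$$\mathbb P_i\{|\tilde x_{N_i}-t_i|\ge3r_i\}\ge\tfrac12 .$$
Whatever the later signs are, the omitted terms sum to at most $2b_i$ in absolute value. By the chain rule, the relative entropy between $\mathbb P_i$ and the true law is at most $N_i(2b_i)^2/2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So, with probability at least $1/4$,
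$$f(\tilde x_{N_i})-f^*\ge b_ir_i\ge\frac1{\sqrt{N_i}\log N_i}.\qquad∎$$

## 5 Summary and Discussions

For a fixed $C^2$ subanalytic loss, neither flatness nor singularities of the set of minima prevent the rate $1/N$. The classical limit law holds at the minimizer that the method selects, and no exponent of the loss has to be known.

The results have three limitations. They concern the scheme (3), (4), (6), and make no claim about unmodified SGD. They are asymptotic: the schedule was chosen to keep the proof simple, and the number of samples needed before the limit is visible may be very large. Finally, Assumption 2.1 excludes general ReLU networks. It would be useful to bound the waiting time for specific models, and to decide whether the rate $N^{-1+o(1)}$ holds for all locally Lipschitz subanalytic losses.

## A Appendix

**Lemma A.1 ([5, 8, 9]).** *Sets given by first-order formulas in definable sets are definable. In addition:*

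*(a) Definable maps do not increase dimension, and injective ones preserve it. For a nonempty definable $A\subset\mathbb R^n$, we have $\dim(\overline A\setminus A)<\dim A$. The boundary of $A$ has dimension less than $n$. Definable sets of dimension less than $n$ are Lebesgue null.*

*(b) Every definable set is a union of cells in a finite cylindrical $C^1$ cell decomposition of the ambient space.*

*(c) In a definable family of sets, the number of connected components is bounded.*

*(d) A bounded definable function of $\lambda>0$ is, for small $\lambda$, a convergent power series in $\lambda^{1/q}$ for some integer $q\ge1$.*

*Proof of Proposition 3.1.* A *box at $z$* is a set $(0,\lambda_0)\times B_{\rho_0}(z)$. Let $A\subset(0,1)\times\mathbb R^d$ be definable with $\dim A\le d$. The set of $z$ with $(0,z)\in\overline A$ has dimension less than $d$, by (a). Therefore
$$\text{almost every }z\text{ has a box that is disjoint from }A.\tag{21}$$

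*The branches.* Since $f$ has compact support, it is definable and (2) holds globally. The graph of $\partial f$ is definable, and the map $(x,v)\mapsto x+v/(2\kappa)$ is injective on it. So the graph has dimension at most $d$. It follows that
$$S=\{(\lambda,w,x):0<\lambda<1,\ \lambda(w-x)\in\partial f(x)\}$$
has dimension at most $d+1$. Apply (b) to $S$. Over each open cell $O$ of the $(\lambda,w)$-space, $S$ is a finite disjoint union of graphs of definable $C^1$ maps $X_j$. By (21), almost every $z$ has a box that avoids the other cells and hence lies in one open cell.

The relation $u\in\partial F_\lambda(x)$ is equivalent to $(\lambda,z+u/\lambda,x)\in S$. This proves (i). The maps $X_j$ are bounded on boxes, because either $x\in\operatorname{supp}f$ or $x=w$.

*A uniform derivative bound.* Let $\varphi$ be a coordinate of one of the maps $X_j$ on $O$, and let $\varphi'$ be its derivative in one coordinate of $w$. For each integer $L$, apply (21) to the part of the boundary of $\{(\lambda,w)\in O:|\varphi'|>L\}$ that lies in $0<\lambda<1$. Boxes are connected. So almost every $z$ with a box in $O$ satisfies one of two alternatives: either $\varphi'$ is bounded on some box at $z$, or $|\varphi'(\lambda,z)|\to\infty$ as $\lambda\to0$.

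We show that the second alternative occurs only on a null set. Let $K$ be a cube with $(0,\lambda_0)\times K\subset O$. By (c), $\varphi(\lambda,\cdot)$ has a bounded number of intervals of monotonicity on each coordinate segment of $K$. Since $\varphi$ is bounded,
$$\sup_{\lambda<\lambda_0}\int_K|\varphi'(\lambda,w)|\,dw<\infty .$$
Fatou's lemma excludes the second alternative for almost every $z\in K$. Countably many such cubes cover all points that have a box in $O$, and there are finitely many functions $\varphi'$. Hence, for almost every $z$, we have $\|D_wX_j\|\le M$ for all $j$ on some box at $z$. This gives the first inequality in (ii).

*The critical values.* Let $x(t)$ be a $C^1$ curve. Then $f\circ x$ is locally Lipschitz. At each point of differentiability, (2) applied on both sides gives $(f\circ x)'(t)=\langle v,x'(t)\rangle$ for every $v\in\partial f(x(t))$. The same rule holds for $F_\lambda$.

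The curve $x(t)=X_j(\lambda,z+tu/\lambda)$, $0\le t\le1$, has speed at most $M\|u\|/\lambda$, and $tu\in\partial F_\lambda(x(t))$. Integrating along it gives the second inequality in (ii). Along $\gamma_j$, the same rule gives $\psi_j'(\lambda)=\frac12\|\gamma_j(\lambda)-z\|^2$ almost everywhere, so $\psi_j$ is Lipschitz. The remaining claims in (iii) follow from (d) after decreasing $\lambda_*$. ∎
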